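# Almost Global Stability of (λ−ω) Virtual Oscillator Control with Full Network Dynamics: Explicit Gains and a Sharp High-Gain Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jouini, Tegling and Sun introduced the (λ−ω) virtual oscillator control for DC/AC converters. They stated an almost global stability theorem for a reduced model with identical converters and small angle gains. We prove almost global asymptotic stability of the desired operating point for the full-order model, including the decentralized form of the controller. The graph, lines, capacitors, resistive loads and set-points are arbitrary. The hypothesis is an explicit lower bound on the gains of each converter, coupled with a bound on their difference, and it can be met on every such network. We then find the exact high-gain limit on the ratio of the angle gain α to the amplitude gain γ. For the decentralized controller with identical gains $(s\gamma,s\alpha)$, on a network with at least one line, every admissible set-point is almost globally stable for large $s$ if and only if $\alpha<2\gamma$. Finally, we show that the earlier small-gain conditions do not make the desired operating point almost globally stable.

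## I. INTRODUCTION

A grid supplied by converters must recover its operating point after large disturbances. Converters can act on the same time scale as the lines and filters, so a recovery guarantee should cover these dynamics too. This paper gives such a guarantee for the (λ−ω) virtual oscillator control (VOC) of [1], whose frequency depends on a phase angle error.

*a) Literature:* Almost global stability of dispatchable VOC was proved for static lines in [2]. It was extended in [3] to dynamic lines with a uniform $L/R$ ratio and in [4] to inner control loops, in both cases by separating time scales. Decentralized conditions for static, grid-connected networks appear in [5]. Among controllers with angle feedback, hybrid angle control is almost globally stabilizing [6] and incrementally passive [7] under suitable gain conditions. A single grid-connected oscillator with a logistic amplitude law is treated in [8]. These results concern other controllers.

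For the (λ−ω) VOC, the only global statement we know of is [1, Theorem IV.2]. It assumes identical converters, algebraic lines, small capacitances, a matrix inequality on the amplitude gains, and angle gains below an unspecified threshold. It also replaces the local projectors of the controller by one network-wide projector.

The main difficulty is that some oscillators may stay near zero amplitude while the others operate normally. One must show that this happens only from a null set of initial states. Robustness results for almost global stability such as [9] rely on linearization at the unstable equilibria, whereas the vector field here is discontinuous arbitrarily close to zero amplitude. We combine three known ideas: the cone and spectral gap arguments for inertial manifolds [10], volume growth as a source of almost global statements [11], and the theory of one-sided Lipschitz flows [12], [13].

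*b) Contributions:* First, Theorem IV.2 gives explicit gains for which the full-order heterogeneous network has an almost globally stable equilibrium, for either projector. This equilibrium is the desired one when the voltage reference matches the network. Second, Theorem IV.3 shows that $\alpha<2\gamma$ is the exact high-gain threshold for the decentralized controller with identical gains. Third, Proposition IV.4 and Section V show that [1, Theorem IV.2] fails as a statement about the desired operating point. Our gain range therefore does not, and cannot, contain the range proposed in [1].

Section II sets up the network, and Section III describes the controller. Section IV contains the main results and their proofs. Section V gives examples.

*c) Notation:* We identify $\mathbb R^2$ with $\mathbb C$, write $j=\sqrt{-1}$, and use the real inner product $\langle y,y'\rangle=\operatorname{Re}\sum_k\bar y_ky_k'$ with norm $|\cdot|$. Linear maps are real-linear, and $\|\cdot\|$ is the induced norm. The graph has $n$ nodes, $m$ lines and incidence matrix $\mathcal B$. For a set $K$ of nodes, $z_K=(z_k)_{k\in K}$. A null set has Lebesgue measure zero. Differential inequalities hold for almost every $t$, and the constant $c$ may change from line to line.

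## II. CONTROL OBJECTIVES

### A. Network model

Converter $k$ is a current source $u_k\in\mathbb C$ in parallel with a capacitor and a resistive load. In the frame rotating at the nominal frequency $\omega^*$,

$$
C\dot v=-(G+j\omega^*C)v-\mathcal Bi+u,\qquad L\,\dot i=-(R+j\omega^*L)i+\mathcal B^\top v. \tag{1}
$$

The matrices $C,G,L,R$ are diagonal with arbitrary positive entries. Put

$$\sigma_0=\min_{k,e}\{G_k/C_k,\ R_e/L_e\}.$$

For $u=0$, the energy $\langle v,Cv\rangle+\langle i,Li\rangle$ decays at least as fast as $e^{-2\sigma_0t}$. The admittance matrix

$$Y=G+j\omega^*C+\mathcal B(R+j\omega^*L)^{-1}\mathcal B^\top$$

satisfies $\langle y,Yy\rangle\ge\langle y,Gy\rangle$, so $Z=Y^{-1}$ exists. The *reduced model* of [1] replaces (1) by $C\dot v=-Yv+u$.

### B. Control objectives

A set-point $u_k^*=r_k^*e^{j\theta_k^*}$ determines a steady state $x^*$ of (1) with voltage $v^*=Zu^*$. We consider *admissible* set-points, for which all $u_k^*$ and $v_k^*$ are nonzero.

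An equilibrium is *almost globally asymptotically stable* (AGAS) if it is Lyapunov stable and every solution starting outside some null set converges to it. The objective is to make $x^*$ AGAS.

## III. GRID-FORMING (λ−ω) VOC

### A. Control design

Write $z_k=u_k/u_k^*=\rho_ke^{j\phi_k}$. The controller of [1] is

$$
\dot u_k=\big(\gamma_k(1-\rho_k)-j\alpha_k\phi_k\big)u_k-(\Pi v)_k,\qquad \gamma_k,\alpha_k>0. \tag{2}
$$

The projector $\Pi$ is built from a voltage reference $v^{\rm r}$ with nonzero entries. Two versions occur in [1].

- The *local* projector maps each $v_k$ to its component orthogonal to $v_k^{\rm r}$. It gives the decentralized controller designed in [1, Section III].
- The *global* projector maps $v$ to its component orthogonal to the real line $\mathbb Rv^{\rm r}$. It is the one analyzed in [1, Section IV].

The reference is *consistent* if $v^{\rm r}=v^*$. Then $x^*$ is an equilibrium of the closed loop.

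The angle error needs a branch. We take $\phi_k\in[-a_k,2\pi-a_k)$ with a fixed $a_k\in(0,2\pi)$, and put $d_k=\min\{a_k,2\pi-a_k\}$. The principal branch has $a_k=\pi$. The convention $\theta_k\in[0,2\pi)$ of [1], with $\theta_k^*\neq0$, has $a_k=\theta_k^*$. The vector field jumps across the *cut* $\Gamma_k=\{\rho e^{-ja_k}:\rho\ge0\}$.

With $\xi=(v,i)$, $x=(z,\xi)$ and $w_k=-(\Pi v)_k/u_k^*$, the closed loop is

$$
\dot z_k=f_k(z_k)+w_k,\qquad \dot\xi=A\xi+Bz,\qquad w=E\xi, \tag{3}
$$

where $A$ is Hurwitz and

$$f_k=f_k^\lambda+f_k^\omega,\qquad f_k^\lambda(z)=\gamma_k(1-|z|)z,\qquad f_k^\omega(z)=-j\alpha_k\phi_k(z)z.$$

Solutions are understood in the sense of Filippov [14], so that on $\Gamma_k$ the angle $\phi_k$ may take any value in $[-a_k,2\pi-a_k]$. Solutions exist locally, and locally uniform limits of solutions are solutions [14, §7]. They need not be unique, and our statements cover all of them.

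### B. Interpretation of the gains

We drop the index $k$ in this subsection where possible. Off the cut, the Jacobian of $f$ in the radial and tangential directions is

$$
J(\rho,\phi)=\begin{bmatrix}\gamma(1-2\rho)&\alpha\phi\\-\alpha\phi&\gamma(1-\rho)-\alpha\end{bmatrix}. \tag{4}
$$

Near $z=1$, distances shrink at rate at least about $\min\{\gamma,\alpha\}$. Near $z=0$ they shrink at rate at most about $\alpha-\gamma$, and areas grow at rate about $2\gamma-\alpha$. The next result gives estimates that remain valid across the cut.

**Proposition III.1.** *The following hold, with (a) and (b) valid for all Filippov values on the cut.*

*(a) $\langle z-\tilde z,f^\omega(z)-f^\omega(\tilde z)\rangle\ge-\alpha|z-\tilde z|^2$, and $\operatorname{div}f^\omega\ge-\alpha$ in the sense of distributions.*

*(b) If $|z|,|\tilde z|\le M$, then*
$$\langle z-\tilde z,f(z)-f(\tilde z)\rangle\ge(\gamma-\alpha-2\gamma M)|z-\tilde z|^2.$$

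*(c) If $|z|,|\tilde z|\ge1-\delta$ with $0<\delta<1$, and $|\phi|,|\tilde\phi|\le\varepsilon<1$, then*
$$\langle z-\tilde z,f(z)-f(\tilde z)\rangle\le-\min\{\gamma-2\gamma\delta,\ \alpha-\alpha\varepsilon-\gamma\delta\}\,|z-\tilde z|^2 .$$

*Proof.* Put $\Delta=(\phi-\tilde\phi)/2$ and $S=4\rho\tilde\rho\sin^2\Delta$, so that $|z-\tilde z|^2=(\rho-\tilde\rho)^2+S$. Expanding gives

$$
\begin{aligned}
\langle z-\tilde z,f^\lambda(z)-f^\lambda(\tilde z)\rangle&=\gamma(1-\rho-\tilde\rho)(\rho-\tilde\rho)^2+\gamma\Big(1-\frac{\rho+\tilde\rho}2\Big)S,\\
\langle z-\tilde z,f^\omega(z)-f^\omega(\tilde z)\rangle&=-4\alpha\rho\tilde\rho\,\Delta\sin\Delta\cos\Delta .
\end{aligned}
$$

For $|\Delta|\le\pi$ we have $\Delta\sin\Delta\cos\Delta\le\sin^2\Delta$. This proves (b) and the first part of (a), including for both one-sided values on the cut. The other Filippov values are convex combinations of these two.

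For $0<|\Delta|\le\varepsilon$ we have $\Delta\cot\Delta\ge\cos\Delta\ge1-\varepsilon$. So the second expression is at most $-\alpha(1-\varepsilon)S$, which proves (c).

Finally, let $\chi\ge0$ be a test function. Integration by parts in $\phi$ gives

$$
-\int\langle f^\omega,\nabla\chi\rangle=\alpha\int_0^\infty\!\!\int_{-a}^{2\pi-a}\phi\,\partial_\phi\chi\,d\phi\,\rho\,d\rho=2\pi\alpha\int_0^\infty\chi(\rho e^{-ja})\rho\,d\rho-\alpha\int\chi\ \ge\ -\alpha\int\chi .\qquad\blacksquare
$$

## IV. STABILITY ANALYSIS

Let $h(t)=Ee^{At}B$, with $2\times2$ blocks $h_{kl}(t)$. Then

$$w(t)=Ee^{At}\xi(0)+\int_0^th(t-\tau)z(\tau)\,d\tau. \tag{5}$$

The influence of the network on converter $k$ is measured by the weighted peak gain

$$\mu_k(\sigma)=\sum_{l=1}^n\int_0^\infty e^{\sigma t}\|h_{kl}(t)\|\,dt,\qquad\sigma\ge0 .$$

It is positive and nondecreasing in $\sigma$, and it is finite and continuous on $[0,\sigma_0)$. For the local projector, Section V bounds it in terms of the circuit data.

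**Condition IV.1.** *There is $\sigma\ge0$ such that, for every $k$,*

$$\min\{\gamma_k-\sigma,\ \alpha_k-\sigma,\ \gamma_k-\alpha_k+\sigma\}>5\mu_k(\sigma), \tag{6a}$$

$$\alpha_kd_k>2\mu_k(\sigma). \tag{6b}$$

If $d_k\ge2/5$, as on the principal branch, (6b) follows from (6a). For $\sigma=0$, (6a) reads $\min\{\alpha_k,\gamma_k-\alpha_k\}>5\mu_k(0)$. Hence every network admits gains that satisfy the condition.

**Theorem IV.2.** *Consider the full-order system (1), (2) with either projector, under Condition IV.1. It has an equilibrium $\bar x$ that is AGAS and locally exponentially stable. If the reference is consistent, then $\bar x=x^*$. For any other reference,*
$$1-2\mu_k(\sigma)/\gamma_k\le\bar\rho_k\le6/5,\qquad|\bar\phi_k|\le2\mu_k(\sigma)/\alpha_k .$$

Adding the first and third entries of (6a) gives $2\gamma_k-\alpha_k>10\mu_k(\sigma)$. The next theorem shows that the factor 2 is exact.

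**Theorem IV.3.** *Fix the network, use the consistent reference, and give converter $k$ the gains $(s\gamma_k,s\alpha_k)$.*

*(i) Suppose $\max_k(\alpha_k-\gamma_k)<\min_k\min\{\gamma_k,\alpha_k\}$. For either projector and every admissible set-point, $x^*$ is AGAS and locally exponentially stable for all large $s$.*

*(ii) Suppose the projector is local, and some converter $k$ attached to a line has $\alpha_k\ge2\gamma_k$. For every set-point in a nonempty open set and all large $s$, there is a second locally exponentially stable equilibrium, with $|u_k|=O(1/s)$.*

*The required size of $s$ may depend on the set-point. In particular, for the local projector, identical gains and $m\ge1$, every admissible set-point is AGAS for all large $s$ if and only if $\alpha<2\gamma$.*

The angle gains also need a lower bound.

**Proposition IV.4.** *Use the consistent reference and fix the $\gamma_k$. Suppose the Jacobian at $x^*$ for $\alpha_1=\dots=\alpha_n=0$ has no eigenvalue on the imaginary axis. Then $x^*$ is not AGAS when all $\alpha_k$ are sufficiently small. This holds for both the full-order and the reduced model.*

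The proofs follow this plan.

- **Step 1:** Each oscillator eventually stays near its set-point, near zero, or on its cut.
- **Step 2:** If all oscillators stay near their set-points, the solution converges to $\bar x$.
- **Step 3:** The states from which some oscillators stay near zero, and the others near their set-points, form a null set.
- **Step 4:** Null sets pull back to null sets, which proves Theorem IV.2.
- **Steps 5 to 7:** We prove Theorem IV.3 and Proposition IV.4.

Steps 1, 2 and 4 use only numbers $\mu_k\ge\mu_k(0)$ such that

$$\min\{\gamma_k,\alpha_k\}>5\mu_k,\qquad\alpha_kd_k>2\mu_k. \tag{7}$$

Under Condition IV.1 we take $\mu_k=\mu_k(\sigma)$. Put

$$\delta_k=2\mu_k/\gamma_k,\qquad\varepsilon_k=2\mu_k/\alpha_k,\qquad\beta_k=\min\{\gamma_k,\alpha_k\}-4\mu_k,$$

$$\mathcal D_k=\{\rho_k\le\delta_k\},\qquad\mathcal N_k=\{1-\delta_k\le\rho_k\le6/5,\ |\phi_k|\le\varepsilon_k\}.$$

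By (7), we have $\delta_k,\varepsilon_k<2/5$ and $\beta_k>\mu_k$, and $\mathcal N_k$ does not meet $\Gamma_k$. For two solutions, Proposition III.1 gives

$$\tfrac d{dt}|z_k-\tilde z_k|\le-\beta_k|z_k-\tilde z_k|+|w_k-\tilde w_k|\qquad\text{while }z_k,\tilde z_k\in\mathcal N_k, \tag{8}$$

$$\tfrac d{dt}|z_k-\tilde z_k|\ge(\gamma_k-\alpha_k-4\mu_k)|z_k-\tilde z_k|-|w_k-\tilde w_k|\qquad\text{while }z_k,\tilde z_k\in\mathcal D_k. \tag{9}$$

### a) Step 1

**Lemma IV.5.** *Under (7), every solution is bounded and exists for all $t\ge0$. For each $k$, one of the sets $\mathcal N_k$, $\mathcal D_k$, $\Gamma_k$ contains $z_k(t)$ for all large $t$.*

*Proof.* The term $f_k^\omega$ is tangential, so

$$|\dot\rho_k-\gamma_k\rho_k(1-\rho_k)|\le|w_k|. \tag{10}$$

Let $M$ be the maximum of all $\rho_k$ on $[0,T]$. By (5) and (7), $|w_k|\le\gamma_k(M/5+c)$ on this interval, with $c$ independent of $T$. If $M(M-1)>M/5+c$, each $\rho_k$ decreases whenever it is close to $M$, so the maximum is attained at $t=0$. Thus $M$ is bounded independently of $T$. Since $A$ is Hurwitz, $\xi$ is bounded too.

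Let $\rho_\infty=\max_k\limsup_{t\to\infty}\rho_k(t)$. By (5), $\limsup|w_k|\le\mu_k\rho_\infty$ for every $k$. For an index attaining the maximum, (10) gives $\gamma_k\rho_\infty(\rho_\infty-1)\le\mu_k\rho_\infty$, so $\rho_\infty<6/5$. Hence, from some time on,

$$\rho_k\le\tfrac65,\qquad|w_k|\le\tfrac65\mu_k<2\mu_k(1-\delta_k)\qquad\text{for all }k. \tag{11}$$

Consider only such times. For $\delta_k\le\rho_k\le1-\delta_k$ we have $\gamma_k\rho_k(1-\rho_k)\ge2\mu_k(1-\delta_k)$. By (10) and (11), $\dot\rho_k$ is bounded below there by a positive constant. So either $z_k$ stays in $\mathcal D_k$, or eventually $\rho_k\ge1-\delta_k$ forever.

In the second case, suppose that $z_k$ is off the cut at some later time. While it is off the cut,

$$\rho_k\dot\phi_k=-\alpha_k\rho_k\phi_k+\operatorname{Im}(e^{-j\phi_k}w_k).$$

For $|\phi_k|\ge\varepsilon_k$ we have $\alpha_k\rho_k|\phi_k|\ge2\mu_k(1-\delta_k)$. By (11), $|\phi_k|$ then decreases at a rate bounded away from zero. Since $\varepsilon_k<d_k$, the oscillator never returns to the cut, and it eventually stays in $\mathcal N_k$. ∎

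### b) Step 2

**Lemma IV.6.** *Under (7), there is a locally exponentially stable equilibrium $\bar x$ with $\bar z$ in the interior of $\mathcal N=\prod_k\mathcal N_k$. It attracts every solution for which $z(t)$ eventually stays in $\mathcal N$. If the reference is consistent, $\bar x=x^*$.*

*Proof.* Let $H(\eta)=E(\eta I-A)^{-1}B$. Equilibria correspond to solutions of $f_k(z_k)+w_k=0$ with $w=H(0)z$. Since $H(0)=\int_0^\infty h\,dt$, we have $|w_k|\le6\mu_k/5$ on $\mathcal N$.

In polar coordinates $\mathcal N$ is a box, and the equations are

$$\gamma_k\rho_k(1-\rho_k)+\operatorname{Re}(e^{-j\phi_k}w_k)=0,\qquad-\alpha_k\rho_k\phi_k+\operatorname{Im}(e^{-j\phi_k}w_k)=0 .$$

Each left side has strictly opposite signs on the two corresponding faces. At $\rho_k=6/5$ this follows from $6\gamma_k/25>6\mu_k/5$. On the other faces it follows from the inequalities in Step 1. The Poincaré–Miranda theorem yields an interior zero $\bar z$. For the consistent reference we choose $\bar z=(1,\dots,1)$.

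Choose $\vartheta\in(0,\sigma_0)$ and $q<1$ with $\mu_k(\vartheta)\le q(\beta_k-\vartheta)$ for all $k$. Put

$$e_k(t)=e^{\vartheta t}|z_k(t)-\bar z_k|,\qquad M(t)=\max_{k}\max_{\tau\le t}e_k(\tau).$$

As long as $z$ has remained in $\mathcal N$, (5) and (8) give

$$\dot e_k\le-(\beta_k-\vartheta)e_k+\mu_k(\vartheta)M+c|\xi(0)-\bar\xi| .$$

Therefore $M(t)\le M(0)+qM(t)+c|\xi(0)-\bar\xi|$. Together with the equation for $\xi$, this yields

$$|x(t)-\bar x|\le c\,e^{-\vartheta t}|x(0)-\bar x| .$$

This proves the attraction claim. Since $\bar z$ is interior, the same estimate keeps solutions that start near $\bar x$ inside $\mathcal N$, and local exponential stability follows. ∎

### c) Step 3

Let $K$ be a nonempty set of nodes. Call a solution *$K$-trapped* if, for all $t\ge0$, $z_k(t)\in\mathcal D_k$ for $k\in K$ and $z_l(t)\in\mathcal N_l$ for $l\notin K$. Let $\mathcal T_K$ be the set of initial states of such solutions.

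Trapped solutions with bounded initial states are uniformly bounded and equi-Lipschitz. By the Arzelà–Ascoli theorem, $\mathcal T_K$ is closed, so Fubini's theorem applies to it. We use the following lemma, proved in the Appendix.

**Lemma IV.7.** *Let $X:\mathbb R^N\to\mathbb R^N$ be Borel, with*
$$|X(p)|\le c(1+|p|),\qquad\langle p-\tilde p,X(p)-X(\tilde p)\rangle\ge-c|p-\tilde p|^2,$$
*and $\operatorname{div}X\ge\nu$ in the sense of distributions. Let $\mathcal P$ be a uniformly bounded family of pairs $(p,b)$ of continuous functions on $[0,\infty)$, where $p$ is a Filippov solution of $\dot p=X(p)+b(t)$. Suppose that any two pairs satisfy*
$$|b_\iota(t)-\tilde b_\iota(t)|\le\ell_\iota|p(t)-\tilde p(t)|\qquad(t\ge0,\ \iota=1,\dots,N).$$
*If $\nu>\sum_\iota\ell_\iota$, then $\{p(0):(p,b)\in\mathcal P\}$ is null.*

The input $w$ depends on the whole past of $z$. The point of the next proof is that, along trapped solutions, it is a Lipschitz function of the present value of $z_K$.

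**Lemma IV.8.** *Under Condition IV.1, every $\mathcal T_K$ is null.*

*Proof.* Fix $\xi(0)$ and $z_l(0)$ for $l\notin K$. It suffices to show that the possible values of $z_K(0)$ form a null set. For two $K$-trapped solutions with these data, put

$$e_k(t)=e^{\sigma t}|z_k(t)-\tilde z_k(t)|,\qquad M(t)=\max_k\max_{\tau\le t}e_k(\tau).$$

By (5), $e^{\sigma t}|w_k(t)-\tilde w_k(t)|\le\mu_kM(t)$. Hence (8) and (9) give

$$
\begin{aligned}
\dot e_l&\le-(\beta_l-\sigma)e_l+\mu_lM&&(l\notin K),\\
\dot e_k&\ge(\gamma_k-\alpha_k+\sigma-4\mu_k)e_k-\mu_kM&&(k\in K).
\end{aligned}
\tag{12}
$$

By (6a), $\beta_l-\sigma>\mu_l$ and $\gamma_k-\alpha_k+\sigma-4\mu_k>\mu_k$. Since $e_l(0)=0$, the first line gives $e_l(t)\le qM(t)$ for $l\notin K$, with some $q<1$.

We claim that $M(t)=\max_{k\in K}e_k(t)$ for all $t$. Suppose $M(t_1)>0$, and let $t_0$ be the last time in $[0,t_1]$ at which some $e_k$ equals $M(t_1)$. This $k$ lies in $K$, because $q<1$. If $t_0<t_1$, the second line of (12) makes $e_k$ strictly increasing just after $t_0$. It then exceeds $M(t_1)$ before time $t_1$, which is impossible. So $t_0=t_1$, and the claim follows. Consequently

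$$|w_k(t)-\tilde w_k(t)|\le\mu_k|z_K(t)-\tilde z_K(t)| . \tag{13}$$

Now put

$$\hat f_k(z)=\gamma_k\big(1-\min\{|z|,\delta_k\}\big)z+f_k^\omega(z).$$

It has the same Filippov values as $f_k$ on $\mathcal D_k$. Its first term is globally Lipschitz, with divergence at least $2\gamma_k-3\gamma_k\delta_k$. By Proposition III.1(a), $\hat f_k$ satisfies the growth and one-sided bounds of Lemma IV.7, and

$$\operatorname{div}\hat f_k\ge2\gamma_k-\alpha_k-6\mu_k. \tag{14}$$

Apply Lemma IV.7 with $p=z_K$, $X=(\hat f_k)_{k\in K}$ and $b=w_K$. By (13), $\sum_\iota\ell_\iota=\sum_{k\in K}2\mu_k$. By (14) and $2\gamma_k-\alpha_k>10\mu_k$, we may take $\nu=\sum_{k\in K}4\mu_k$. The lemma gives the result. ∎

### d) Step 4

**Lemma IV.9.** *If (7) holds and every $\mathcal T_K$ is null, then $\bar x$ is AGAS.*

*Proof.* The set $\mathcal Q=\bigcup_K\mathcal T_K\cup\bigcup_k\{x:z_k\in\Gamma_k\}$ is null. By Lemmas IV.5 and IV.6, a solution that does not converge to $\bar x$ lies in $\mathcal Q$ at some integer time.

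Fix integers $T$ and $M$, and consider all solutions with $|x(t)|\le M$ on $[0,T]$. By Proposition III.1(b), any two of them satisfy

$$\tfrac d{dt}|x-\tilde x|^2\ge-2c_M|x-\tilde x|^2,\qquad\text{so}\qquad|x(0)-\tilde x(0)|\le e^{c_MT}|x(T)-\tilde x(T)| .$$

Thus $x(T)\mapsto x(0)$ is a well-defined Lipschitz map between subsets of the state space, and it sends null sets to null sets. A countable union over $T$ and $M$ shows that the initial states of solutions not converging to $\bar x$ form a null set. ∎

Lemmas IV.6, IV.8 and IV.9 prove Theorem IV.2.

### e) Step 5: proof of Theorem IV.3(i)

Take $\mu_k=\mu_k(0)$, which does not depend on $s$. The scaled gains satisfy (7) for large $s$. By Lemmas IV.6 and IV.9, it remains to show that each $\mathcal T_K$ is null. The network is now slow compared with the oscillators, so we include its state in $p$.

Put

$$g_-=\max\{0,\max_k(\alpha_k-\gamma_k)\},\qquad g_+=\min_k\min\{\gamma_k,\alpha_k\},$$

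so that $g_-<g_+$. Let $p=(z_K,\xi)$ and $y=(z_l)_{l\notin K}$. Fix $y(0)$ and a bound on $|\xi(0)|$. For two $K$-trapped solutions with these data, write $P=|p-\tilde p|$ and $Q=|y-\tilde y|$. By (3), (8) and (9),

$$\dot P\ge-(sg_-+c)P-cQ,\qquad\dot Q\le-(sg_+-c)Q+cP,$$

with one constant $c$ independent of $s$. If $s(g_+-g_-)\ge4c$, then

$$\tfrac d{dt}(Q-P)\le-(sg_-+2c)(Q-P).$$

Since $Q(0)=0$, we get $Q\le P$ for all $t$.

Split $Bz=B_1z_K+B_2y$, and define $\hat f_k$ with the scaled gains. Apply Lemma IV.7 with

$$X(p)=\Big(\big(\hat f_k(z_k)+(E\xi)_k\big)_{k\in K},\ A\xi+B_1z_K\Big),\qquad b=(0,B_2y).$$

Because $Q\le P$, we may take $\ell_\iota=\|B\|$. By (14), we may take

$$\nu=\operatorname{tr}A+\sum_{k\in K}\big(s(2\gamma_k-\alpha_k)-6\mu_k\big).$$

The hypothesis implies $2\gamma_k>\alpha_k$. Hence $\nu>\sum_\iota\ell_\iota$ for all $s$ above a threshold that does not depend on the fixed data. Fubini's theorem and a countable union over the bounds on $|\xi(0)|$ show that $\mathcal T_K$ is null. ∎

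### f) Step 6: proof of Theorem IV.3(ii)

In this step $f_l$ and $J_l$ refer to the unscaled gains. Put $\kappa=\alpha_k/\gamma_k\ge2$.

*Choice of the set-point.* Let

$$\psi(\phi)=\phi-\arctan(\kappa\phi),\qquad\phi_0=\sqrt{\kappa-1}/\kappa\le\tfrac12 .$$

The odd function $\psi$ decreases on $(0,\phi_0)$ and increases on $(\phi_0,\infty)$, so $\psi(\phi_0)<0$. Consider the open set

$$\Theta=\{\psi(\phi):-a_k<\phi<2\pi-a_k,\ |\phi|>\phi_0\}.$$

It contains a closed interval of length $\pi$. To see this, assume by symmetry that $a_k\le\pi$, and note that $\psi(2\pi-a_k)>3\pi/2-a_k$.

- If $a_k\le\pi/2$, the positive values of $\phi$ give $\Theta\supset[0,\pi]$.
- If $a_k>\pi/2$, then also $\psi(-a_k)<\pi/2-a_k<0<\psi(-\phi_0)$, so $\Theta\supset[\pi/2-a_k,\,3\pi/2-a_k]$.

Let $\hat w$ be the steady-state value of $w_k$ when $z_k=0$ and $z_l=1$ for $l\ne k$. Then $v_k=v_k^*-Z_{kk}u_k^*$. Hence $\hat w$ is the orthogonal projection of $Z_{kk}$ onto the line perpendicular to

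$$v_k^*/u_k^*=Z_{kk}+\sum_{l\ne k}Z_{kl}\,u_l^*/u_k^* .$$

Row $k$ of $Y$ has a nonzero off-diagonal entry, because node $k$ is attached to a line. So does row $k$ of $Z=Y^{-1}$. Thus $v_k^*/u_k^*$ takes every complex value as the $u_l^*$, $l\neq k$, vary.

Moreover $Z_{kk}\neq0$, since $\operatorname{Re}Z_{kk}>0$. The possible directions of $-\hat w$ therefore fill an open half circle, which must meet $\Theta$ modulo $2\pi$. So the set-points with $\hat w\ne0$ and $\arg(-\hat w)\in\Theta$ modulo $2\pi$ form a nonempty open set. It remains so after we remove the finitely many hyperplanes of inadmissible set-points.

Fix such a set-point. By the definition of $\Theta$, there is $\zeta^\circ$ off the cut, with angle $\phi^\circ$, such that

$$(\gamma_k-j\alpha_k\phi^\circ)\zeta^\circ+\hat w=0,\qquad|\phi^\circ|>\phi_0 .$$

By (4),

$$\det J_k(0,\phi^\circ)=\gamma_k^2\big(1-\kappa+\kappa^2(\phi^\circ)^2\big)>0,\qquad\operatorname{tr}J_k(0,\phi^\circ)=2\gamma_k-\alpha_k\le0. \tag{15}$$

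*Existence of the equilibrium.* Put $\epsilon=1/s$ and $z_k=\epsilon\zeta$. The equilibrium equations become

$$\big(\gamma_k(1-\epsilon|\zeta|)-j\alpha_k\phi_k(\zeta)\big)\zeta+(H(0)z)_k=0,\qquad f_l(z_l)+\epsilon(H(0)z)_l=0\quad(l\ne k).$$

At $\epsilon=0$ they are solved by $\zeta=\zeta^\circ$ and $z_l=1$. The Jacobian there is block triangular, with invertible diagonal blocks similar to $J_k(0,\phi^\circ)$ and $\operatorname{diag}(-\gamma_l,-\alpha_l)$. The implicit function theorem gives an equilibrium for all large $s$, with $\zeta\to\zeta^\circ$ and $z_l\to1$. It lies off all cuts, so the vector field is smooth near it.

*Stability.* Let $\mathcal J$ be the block diagonal Jacobian of $(sf_l)_l$ at this equilibrium. If the closed-loop Jacobian has an eigenvalue $\eta$ with $\operatorname{Re}\eta\ge0$, eliminating $\xi$ gives $(\eta I-\mathcal J)y=H(\eta)y$ for some $y\ne0$. In this half plane $\|H(\eta)\|\le c/(1+|\eta|)$. It therefore suffices to show that $\eta I-\mathcal J$ is invertible there and that, uniformly in $\eta$,

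$$\|(\eta I-\mathcal J)^{-1}\|\,\|H(\eta)\|=O(1/s). \tag{16}$$

If $J_l$ converges to a Hurwitz matrix, the resolvent of $sJ_l$ is uniformly $O(1/s)$. This covers all $l\ne k$. By (15), it also covers $l=k$ when $\kappa>2$.

If $\kappa=2$, then $J_k$ converges to a matrix with distinct eigenvalues $\pm j\Omega$, $\Omega>0$. So $J_k$ is diagonalizable with bounded condition number. By (4), the eigenvalues of $sJ_k$ have real part $-\frac32\gamma_k|\zeta|$ and imaginary parts $\pm s\Omega(1+o(1))$. Its resolvent is therefore bounded on $\operatorname{Re}\eta\ge0$, and it is $O(1/s)$ for $|\eta|\le s\Omega/2$. For $|\eta|>s\Omega/2$ we have $\|H(\eta)\|=O(1/s)$. This proves (16).

The equilibrium is thus locally exponentially stable. It attracts an open set, so $x^*$ is not AGAS. The last sentence of Theorem IV.3 follows because, for identical gains, the hypothesis of (i) is exactly $\alpha<2\gamma$. ∎

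### g) Step 7: proof of Proposition IV.4

An eigenvalue in the open right half plane persists for small $\alpha_k$, and then $x^*$ is unstable.

Otherwise the Jacobian for $\alpha=0$ is Hurwitz. For $\alpha=0$ the vector field is odd, so $-x^*$ is an equilibrium with the same Jacobian. Take a quadratic Lyapunov function at $-x^*$ and a small sublevel set that excludes $x^*$. The derivative of this function is uniformly negative near the boundary of the set. The angle terms are bounded by $2\pi\alpha_k|z_k|$, so the set remains forward invariant for small $\alpha_k$. It has positive measure, and hence $x^*$ is not AGAS. ∎

**Remark 1.**

1. Theorems IV.2 and IV.3(i) use only the form (3) with $A$ Hurwitz. They therefore apply to the reduced model as well.
2. After a load step, the old voltage reference is in general inconsistent. Theorem IV.2 still gives almost global convergence, provided that Condition IV.1 holds for the new load.
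3. The controller (2) needs a common angle reference, which dispatchable VOC does not. Our results do not supersede [2]–[5].

## V. EXAMPLES

### A. Gains from circuit data

Let $\mathcal Z(t)$ be the real impulse response from $u$ to $v$ in the stationary frame, that is, of (1) with $\omega^*=0$. In the rotating frame the response is $e^{-j\omega^*t}\mathcal Z(t)$. For the local projector it follows that

$$\|h_{kl}(t)\|=(r_l^*/r_k^*)\,|\mathcal Z_{kl}(t)| .$$

So $\mu_k(\sigma)$ does not depend on the angle set-points. Replacing $(C,L)$ by $(\tau C,\tau L)$ turns $\mathcal Z(t)$ into $\mathcal Z(t/\tau)/\tau$ and leaves $\mu_k(0)$ unchanged. Gains certified with $\sigma=0$ thus remain valid however much the network is sped up or slowed down.

The matrix $\mathcal Z(t)$ is symmetric, because its Laplace transform is. Its column $k$ is the free voltage response from $v_k(0)=1/C_k$, with all other states zero. Energy decay gives $\sum_lC_l\mathcal Z_{kl}(t)^2\le e^{-2\sigma_0t}/C_k$. By the Cauchy–Schwarz inequality,

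$$\mu_k(\sigma)\le\frac1{\sigma_0-\sigma}\left(\sum_{l=1}^n\frac{(r_l^*/r_k^*)^2}{C_kC_l}\right)^{1/2},\qquad0\le\sigma<\sigma_0. \tag{17}$$

The three-converter example of [1] has $C_k=10^{-3}$, $G_k=0.5$, $R_e=0.2$, $L_e=5\cdot10^{-5}$, equal amplitudes and $\theta_k^*=1.178$. Here $\sigma_0=500$, and (17) gives $\mu_k(0)<3.47$ and $\mu_k(50)<3.85$. Condition IV.1 holds for $(\gamma_k,\alpha_k)=(36,18)$ with $\sigma=0$, and for $(70,100)$ with $\sigma=50$.

### B. The small-gain conditions of [1]

Take the reduced model with the global projector, any graph, identical converters with parameters $C,G,\gamma$, and equal set-points $u_k^*=u_0$. We check the hypothesis of Proposition IV.4. For $\alpha=0$ the linearization at $x^*$ is

$$\dot{\tilde u}=-\gamma P_0\tilde u-\Pi\tilde v,\qquad C\dot{\tilde v}=-Y\tilde v+\tilde u,$$

where $P_0$ projects each entry onto $\mathbb Ru_0$. The constant vectors and the vectors with zero sum form two subspaces, both invariant under $P_0$, $\Pi$ and $Y$.

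- On the vectors with zero sum, $\Pi=I$. The derivative of $|\tilde u|^2+C|\tilde v|^2$ is at most $-2G|\tilde v|^2$, and $\tilde v\equiv0$ forces $\tilde u\equiv0$. So this part is Hurwitz.
- On the constant vectors, as $C\to0$, the boundary-layer matrix is $-GI$ and the slow eigenvalues tend to $-\gamma$ and $-1/G$. When both the slow and the boundary-layer matrix are Hurwitz, so is the full matrix for small $C$ [15, Ch. 2].

Hence, for each small $C$, the point $x^*$ is not AGAS for all sufficiently small $\alpha_k$.

Yet [1, Condition IV.1] can hold in this example. Its first requirement is that the $\alpha_k$ be small. Its second, with $\Pi_u$ the projector orthogonal to $u^*$, is

$$\Pi_u(\gamma I-\Pi Y^{-1})+(\gamma I-\Pi Y^{-1})^\top\Pi_u<-\xi_1\Pi_u$$

for some $\xi_1>0$. Both sides vanish on $u^*$, so this must be read on the range of $\Pi_u$. In our example $\Pi Y^{-1}=Y^{-1}\Pi_u$ and $\langle y,Y^{-1}y\rangle\ge G|y|^2/\|Y\|^2$. Choose $\gamma$ below the value of $G/\|Y\|^2$ at $C=0$. The inequality then holds with a fixed $\xi_1$ for all small $C$. The third requirement bounds $C/\sqrt{C^2\omega^{*2}+G^2}$ by a quantity with a positive limit as $C\to0$, so it also holds for small $C$.

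Thus the conditions of [1] do not make the desired steady state AGAS. If the steady-state set in [1, Theorem IV.2] is instead read as the set of all equilibria, that theorem makes no claim of convergence to $x^*$.

### C. The constant in Condition IV.1

On the principal branch, (6a) alone is sufficient. This becomes false if 5 is replaced by $1/5$.

Take $n=1$, $\gamma=1/G$ and $\alpha=2/(3\pi G)$. Then $\mu_1(0)=1/G$ and $\min\{\alpha,\gamma-\alpha\}>\mu_1(0)/5$. For $C=0$ the closed loop is

$$\dot\rho=\rho\Big(\gamma(1-\rho)-\frac{\sin^2\phi}G\Big),\qquad\dot\phi=-\alpha\phi-\frac{\sin\phi\cos\phi}G .$$

It has the equilibrium $(\rho,\phi)=(1/2,3\pi/4)$, with eigenvalues $-\gamma/2$ and $-\alpha$. By the implicit function theorem and [15, Ch. 2], a nearby stable equilibrium exists for small $C>0$. So $x^*$ is not AGAS.

## VI. CONCLUSION

Under the explicit Condition IV.1, the (λ−ω) VOC almost globally stabilizes a heterogeneous converter network with dynamic lines and resistive loads. For the decentralized controller with identical high gains, the exact limit on the gain ratio is $\alpha<2\gamma$. At and above this ratio, a converter can settle at almost zero output current for an open set of set-points. Angle gains that are too small also destroy almost global stability. The best constant in (6a) and the exact high-gain region for unequal gains remain open.

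## APPENDIX

*Proof of Lemma IV.7.* We use the following result [13, Lemmas 2.2 and 2.3]; see also [12]. Let $V(t,p)$ be a measurable vector field on $[0,T]\times\mathbb R^N$ that satisfies the growth and one-sided bounds of Lemma IV.7 uniformly in $t$. Then:

- Filippov solutions exist and are unique backward in time, and the maps $\Psi_t:p(T)\mapsto p(t)$ are Lipschitz on $\mathbb R^N$.
- The Jacobian $\det D\Psi_t$ is nonnegative, and it is continuous in $t$ with values in $L^1_{\rm loc}$.
- This Jacobian is the weak-$*$ limit, in $L^\infty([0,T]\times\mathbb R^N)$, of the Jacobians obtained when $V$ is mollified in $p$.

We may assume $\mathcal P\ne\emptyset$. Define the McShane extension

$$\hat b_\iota(t,y)=\inf_{(p,b)\in\mathcal P}\{b_\iota(t)+\ell_\iota|y-p(t)|\}.$$

It is $\ell_\iota$-Lipschitz in $y$, upper semicontinuous in $t$, and of linear growth uniformly in $t$. By hypothesis, $\hat b(t,p(t))=b(t)$ for every pair in $\mathcal P$.

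Hence every $p$ in the family is a Filippov solution for the single field $V=X+\hat b$. This field satisfies both bounds, and

$$\operatorname{div}V\ge\nu':=\nu-\sum_\iota\ell_\iota>0 .$$

Mollification preserves this lower bound. By Liouville's formula, the Jacobians of the mollified backward flows are at most $e^{-\nu'(T-t)}$. Passing to the limit and using continuity in $t$, we obtain $0\le\det D\Psi_0\le e^{-\nu'T}$ almost everywhere.

Let $U$ be a ball containing all $p(t)$. The set $\{p(0)\}$ lies in $\Psi_0(U)$, whose measure is at most $e^{-\nu'T}\operatorname{vol}(U)$ by the area formula. Letting $T\to\infty$ proves the lemma. ∎
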